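# Extra Hops Add No Positive Rules: On the Logical Expressiveness of Path-Neighbor Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for knowledge graph (KG) reasoning are often compared by the logical rules they can learn. PN-GNN pools nodes by their distances from the head and the tail, and its expressive power is reported to grow with every hop. We ask whether any of this growth concerns rules. Rules define *positive* queries, meaning queries preserved by homomorphisms. First, we prove that the hop hierarchy collapses on all positive queries, including recursive ones: one hop suffices, even against networks that use all distances in every layer. Then, we show that on rule sets without parallel atoms, these networks learn exactly what a conditional GNN learns. Finally, we pool by relation paths instead of path lengths, characterize the rule sets that become learnable, and show that this hierarchy is strict. The main tool is a construction that cancels distance information by adding logically redundant facts.

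## 1 Introduction

A knowledge graph stores facts as labeled edges between entities, and KG reasoning predicts the missing ones. Conditional GNNs (C-GNNs) such as NBFNet (Zhu et al. 2021) mark the head entity, pass messages, and score each candidate tail. They learn chain rules, but have difficulty when two branches of a rule must meet.

For example, suppose that we recommend a venue $v$ to a researcher $u$ when a single coauthor of $u$ both wrote a paper published at $v$ and sits on a committee of $v$. This is the rule structure

$$U(u,v):=\exists z_1z_2z_3\; r_1(u,z_1)\wedge r_2(z_1,z_2)\wedge r_3(z_2,v)\wedge r_4(z_1,z_3)\wedge r_5(z_3,v).$$

To handle such structures, Yu et al. (2025) proposed PN-GNN, which pools the C-GNN representations of the nodes at distance $i$ from $u$ and $j$ from $v$. They state that each additional hop strictly increases its logical expressive power.

Their separating classifiers test that *exactly one* node lies at certain distances. Such a test can turn false when a fact is added, whereas a rule stays true. This suggests a question: **does any number of extra hops make a new rule learnable?**

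The question is easy if the graph has a relation that the rule ignores, since that relation can be used to make all nodes adjacent. In general, every relation may matter, and a shortcut may change the answer. We therefore need to hide distances using only facts that no rule can notice. Our contributions are:

- We prove that the hop hierarchy collapses to one hop on every positive query. This holds for single networks, with an explicit depth bound, and for the separating power of networks with unbounded depth and hops.
- We characterize the learnable rule sets without parallel atoms. They are those of C-GNN, and $U$ is not among them.
- We characterize the rule sets learned by pooling over relation paths. They include $U$, and each additional hop adds a new rule.

## 2 Related Work

### 2.1 Expressivity of Graph Neural Networks

The first-order classifiers of message passing are those of graded modal logic (Barceló et al. 2020). Wałęga and Cuenca Grau (2026) show that homomorphism-preserved classes invariant under bounded unravelling are definable in existential-positive modal logic. Butti and Dalmau (2021) characterize the constraint satisfaction problems invariant under color refinement. These results do not apply to distance pooling, which has neither invariance.

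Distance pooling is also used by shortest path networks (Abboud, Dimitrov, and Ceylan 2022), $K$-hop GNNs (Feng et al. 2022), and the SPD-WL test (Zhang et al. 2023). These models separate more graphs than message passing does. To our knowledge, their positive queries have not been determined.

Gai et al. (2025) introduced *parallel trees* as the patterns whose homomorphisms spectral GNNs can count. A rooted, labeled version of these patterns appears in our last result, which concerns a different model and the existence of matches.

Our construction uses the matrix underlying the magnitude of a graph, and its additivity over one-point joins (Leinster 2019). We combine this with two standard tools: locally acyclic finite covers (Otto 2004) and interpolation over blow-ups (see Lovász 2012).

### 2.2 Knowledge Graph Reasoning based on GNN

Huang et al. (2023) and Qiu et al. (2024) describe C-GNNs in modal logic, and the latter use entity labels to handle $U$. Lachi et al. (2025) compare link predictors that pool around a pair of nodes by their separating power. Deep homomorphism networks pass messages along prescribed patterns, and their logic is studied by Schönherr et al. (2026). The closest work is Yu et al. (2025), whose model and hierarchy we examine.

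## 3 Background

### 3.1 Knowledge Graphs and Positive Queries

Fix a finite set $\mathcal R$ of relations. A KG is a finite set of nodes with triples $r(a,b)$, where $a\ne b$. As in NBFNet, triples can be traversed in both directions, and $r^{-1}(b,a)$ means $r(a,b)$. A walk therefore spells a word over $\Sigma=\mathcal R\cup\mathcal R^{-1}$. The distance $d(a,b)$ is the length of a shortest walk. A KG is *simple* if at most one triple joins any two nodes.

An *instance* $\mathbf G=(G,u,v)$ is a connected KG with a head $u$ and a tail $v$. A homomorphism of instances preserves triples, head and tail.

**Definition 1 (Positive query).** A query assigns a truth value to each instance. It is *positive* if truth is preserved along homomorphisms. A *rule* is an instance $\mathbf F$ with distinct head and tail, read as a conjunction of atoms. It holds in $\mathbf G$ if there is a homomorphism $\mathbf F\to\mathbf G$, called a *match*. A *rule set* is a finite disjunction of rules.

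Rule sets are positive. So are regular path queries and all Datalog programs without negation or inequality.

### 3.2 Conditional and Path-Neighbor Networks

We fix the query relation and omit it from the notation.

**Definition 2 (Indexed network).** Let $\tau$ be a partial function on pairs of nodes. A $\tau$-network starts with $\mathbf h_a^{(0)}$ recording whether $a=u$, and computes

$$\mathbf h_a^{(t+1)}=F_t\Big(\mathbf h_a^{(t)},\ \{\!\{(r,\mathbf h_b^{(t)}): r\in\Sigma,\ r(a,b)\}\!\},\ \{\!\{(\tau(a,b),\mathbf h_b^{(t)}):\tau(a,b)\text{ defined}\}\!\}\Big)\tag{1}$$

with arbitrary functions $F_t$. With $L$ layers, its output is $\mathbf h_v^{(L)}$. A network *learns* a query if it outputs the truth value on every instance. A class of networks *separates* a query if, for every true instance and every false instance, some network in the class gives them different outputs.

Separation is much weaker than learning, because the network may depend on the two instances.

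A *C-GNN* omits the last multiset in (1). A *$k$-hop network* uses $\tau(a,b)=d(a,b)$, defined when $d(a,b)\le k$. We allow $k=\infty$, which covers SPD-WL with a marked head.

PN-GNN runs a C-GNN and then pools, once, over the sets $\{w:d(u,w)=i,\ d(w,v)=j\}$ with $i+j\le k$. Message passing computes $d(u,w)$ up to $k$, so PN-GNN is a $k$-hop network for any pooling function. This remains true if $w$ is required to lie on a shortest path from $u$ to $v$.

## 4 Logical Expressive Power of Distance Pooling

An instance $\mathbf G'$ is a *padding* of $\mathbf G$ if it contains $\mathbf G$ and has a homomorphism onto $\mathbf G$ that fixes $\mathbf G$ and preserves distances from the head. Every positive query has the same value on both. Our main lemma shows that padding can erase all distance information beyond one hop.

**Lemma 3 (Padding).** *For every $k\ge2$, any two instances $\mathbf G_1,\mathbf G_2$ have paddings $\mathbf G_1',\mathbf G_2'$ with the following property. For every $L$, if all 1-hop networks with $k^2L+k$ layers agree on $\mathbf G_1,\mathbf G_2$, then all $k$-hop networks with $L$ layers agree on $\mathbf G_1',\mathbf G_2'$. If the instances are simple, so are the paddings.*

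To build the paddings, we glue many small graphs at single nodes. A matrix inversion makes their distance statistics additive, so the unwanted statistics can be canceled by linear algebra. The lemma yields the following theorem (see Appendices A.1 and A.2 for the proofs in this section).

**Theorem 4 (Collapse).** *Let $Q$ be a positive query.*

1. *If a $k$-hop network with $L$ layers learns $Q$, where $2\le k<\infty$, then so does a 1-hop network with $k^2L+k$ layers.*
2. *If $\infty$-hop networks separate $Q$, then so do 1-hop networks.*

*When only simple instances are considered, both statements hold with C-GNNs in place of 1-hop networks.*

The remaining hop is needed in general. Consider the positive query "two different triples join $v$ to the same node". A 1-hop network learns it by comparing the numbers of neighbors and incident triples. A C-GNN cannot, since it confuses two directed 2-cycles with one directed 4-cycle when the head points to all four nodes.

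For rule sets, the answer has an explicit form. A *forest rule* is a simple rule that becomes a forest when its head is deleted.

**Theorem 5.** *For a set $Q$ of finitely many simple rules, the following are equivalent:*

1. *$\infty$-hop networks separate $Q$.*
2. *$Q$ is equivalent to a finite set of forest rules.*
3. *A C-GNN learns $Q$.*

**Corollary 6.** *No PN-GNN learns $U$, whatever its depth, number of hops and pooling function. This remains true if it pools in every layer.*

Lemma 8 of Yu et al. (2025) states that PN-GNN learns $U$. Its proof distinguishes the graph of $U$ from one other graph. Corollary 6 shows that the statement fails when learning means classifying all instances correctly.

## 5 Relation-Path Enhanced GNN

### 5.1 Method

A distance does not record which paths reach a node. We retain this information by defining

$$\Lambda_k(a,b)=\{w\in\Sigma^{\le k}:\text{some walk from $a$ to $b$ spells }w\}.$$

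For $k\ge 1$, a *$k$-hop RP-GNN* is the network (1) with $\tau=\Lambda_k$, defined when this set is nonempty. It splits each distance pool according to the relation paths that reach its nodes. The index uses no entity labels and does not depend on the head, so it applies to unseen entities and is computed once per graph.

For example, an RP-GNN decides $U$ by asking whether some $r_1$-successor $z$ of the head has both $r_3^{-1}r_2^{-1}$ and $r_5^{-1}r_4^{-1}$ in $\Lambda_2(v,z)$.

### 5.2 Logical Expressive Power of RP-GNN

**Definition 7 ($k$-parallel rule).** Take a forest whose nodes, called *poles*, include $v$ but not $u$. Replace each edge by a nonempty bundle of paths between its ends. Attach any number of closed paths at the poles. All these paths have length at most $k$ and fresh interior nodes. Finally, add triples between $u$ and poles. A connected result is a *$k$-parallel rule*.

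**Lemma 8.** *Every finite set of $k$-parallel rules is learned by a $k$-hop RP-GNN using only max pooling and Boolean operations.*

**Lemma 9.** *Every rule set separated by $k$-hop RP-GNNs is equivalent to a finite set of $k$-parallel rules.*

Together, these lemmas give an exact characterization (see Appendix A.3 for the proofs).

**Theorem 10.** *For any rule set $Q$, the following are equivalent: $k$-hop RP-GNNs separate $Q$; a single such network with max pooling learns $Q$; $Q$ is equivalent to a finite set of $k$-parallel rules.*

Thus counting the nodes in each pool adds no further rule sets. Additional hops do add rules. Write $r^k$ for a path of $k$ atoms with relation $r$, and let

$$U_k(u,v):=\exists z\; r_1(u,z)\wedge r_2^k(z,v)\wedge r_3^k(z,v).$$

**Corollary 11.** *For $k\ge2$, a $k$-hop RP-GNN learns $U_k$, but $(k-1)$-hop RP-GNNs do not separate it. The rule obtained by adding $r_6(u,z_2)$ to $U$ is not separated by $k$-hop RP-GNNs for any fixed $k$.*

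## 6 A Synthetic Example

We report no training experiments. For PN-GNN with its single pooling step, however, Corollary 6 can be checked by hand on 17 nodes.

Take a head $u$ and nodes $a_i,b_i,c_i,e_i$ for $i\in\mathbb Z_4$, with tail $e_0$. Include all triples $r_1(u,a_i)$. Also include

$$r_2(a_i,b_{i+s}),\quad r_3(b_i,e_{i+s}),\quad r_4(a_i,c_{i+s}),\quad r_5(c_i,e_{i+s}),$$

where $s$ ranges over $S_j$ for the relation $r_j$.

| Graph | $S_2$ | $S_3$ | $S_4$ | $S_5$ | $U(u,e_0)$ |
|---|---|---|---|---|---|
| $G_1$ | $\{0,1\}$ | $\{0,2\}$ | $\{0,1\}$ | $\{0,2\}$ | true, via $a_0,b_0,c_0$ |
| $G_2$ | $\{0,2\}$ | $\{0,2\}$ | $\{0,2\}$ | $\{1,3\}$ | false, by parity |

Across both graphs, a node's C-GNN representation and distance from $u$ depend only on its letter. In both, the nodes at distances $1,2,3,4$ from $e_0$ have letters $bbcc$, $aaaae$, $ubbcc$ and $ee$. Every pool therefore receives the same input.

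## 7 Conclusion

Beyond the first hop, distance pooling adds no positive query. Pooling by relation paths gives a strict hierarchy of rule sets, which we described exactly.

These results concern correctness on all graphs. The paddings are large, so the results do not exclude gains on particular datasets. Theorem 4 also allows arbitrary update functions and does not bound network size. We have not treated self-loops, distances along directed paths only, or resistance distance.

## Appendix A. Proof

### A.1 Counting in Amalgams

Fix $k\ge1$ and a KG $K$, possibly disconnected. A *block* is a KG $B$ with a homomorphism $\pi:B\to K$. A node $x$ lies *over* $\pi x$. A *list* is a finite multiset of blocks. Matrix-valued functions of blocks are extended linearly to lists and to formal rational combinations of blocks.

**Definition A.1 (Amalgam).** Given a list $\mathcal L$, form a bipartite multigraph $\Gamma$ on $V(K)\sqcup\mathcal L$, with one edge from $B$ to $\pi z$ for each $z\in V(B)$. Take an $N$-fold cover $\tilde\Gamma$ of girth greater than $4k+10$. The *amalgam* $X$ has as nodes the vertices of $\tilde\Gamma$ over $V(K)$. Each vertex over a block $B$ has one neighbor for each node of $B$, and we place a copy of $B$ on these neighbors.

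Every finite multigraph has finite covers of arbitrarily large girth, because free groups are residually finite. Taking disjoint copies replaces $N$ by any multiple. We can therefore give two amalgams the same $N$ and any desired lower bound on girth.

The covering map gives a homomorphism $\pi:X\to K$ with fibers of size $N$. We use two properties.

**(P1)** Two copies share at most one node. For each member $B$ of $\mathcal L$ and each $z\in V(B)$, every node of $X$ over $\pi z$ plays the role of $z$ in exactly one copy of $B$.

**(P2)** A *route* from $x$ to $y$ is a path $x=x_0,C_1,x_1,\dots,C_\ell,x_\ell=y$ in $\tilde\Gamma$ with $\ell\le k$. There is at most one. A walk of length at most $k$ from $x$ to $y\ne x$ in $X$ traces a walk in a subtree of $\tilde\Gamma$. Hence the route exists, and the walk splits into segments from $x_{i-1}$ to $x_i$. Each segment is a walk in $C_i$ with closed walks inserted at its nodes.

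If $K=G-u$, we write $X^+$ for $X$ with one new node $u$, where $r(u,x)$ holds exactly when $r(u,\pi x)$ holds in $G$, for $r\in\Sigma$. Then $\pi$ extends to a homomorphism $X^+\to G$.

Let $A_r(B)_{ab}$ count the pairs $(x,y)$ of $B$ over $(a,b)$ with $r(x,y)$. By (P1), each node of $X$ over $a$ has $A_r(\mathcal L)_{ab}$ many $r$-successors over $b$.

To count longer connections, let $\mathcal A$ be a $\mathbb Q$-algebra with an ideal $J$ such that $J^{k+1}=0$. A *weighting* assigns to each block $B$ a matrix $Z_B$ indexed by its nodes, with diagonal entries $1$ and other entries in $J$. Define

$$\mu(B)_{ab}=\sum_{\pi x=a,\ \pi y=b}(I-Z_B^{-1})(x,y).$$

Writing $E_{ab}$ for the matrix units and expanding the inverse gives

$$\mu(B)=\sum_{\ell=1}^k(-1)^{\ell-1}\sum_{x_0,\dots,x_\ell}Z_B(x_0,x_1)\cdots Z_B(x_{\ell-1},x_\ell)\,E_{\pi x_0,\pi x_\ell},\tag{2}$$

where consecutive nodes in each sequence are distinct.

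For $x,y\in V(X)$, let $\hat Z(x,y)$ be the ordered product of the entries $Z_{C_i}(x_{i-1},x_i)$ along the route. It is $1$ if $x=y$, and $0$ if there is no route.

**Lemma A.2.** *For every $x\in V(X)$ and $b\in V(K)$,*

$$\sum_{\pi y=b}\hat Z(x,y)=\Big(\sum_{j=0}^k\mu(\mathcal L)^j\Big)_{\pi x,\,b}.$$

*Proof.* Let $D=\sum_C(I-Z_C^{-1})$, summed over all copies, with each term extended by zeros to $V(X)$. We claim that $D\hat Z=\hat Z-I$.

Consider the entry $(x,y)$. If $x$ is farther than $2k+2$ from $y$ in $\tilde\Gamma$, both sides vanish. Otherwise, all copies containing $x$ lie in the ball of radius $2k+4$ around $y$, which is a tree. For such a copy $C$, let $p$ be its node nearest to $y$. Then $\hat Z(z,y)=Z_C(z,p)\hat Z(p,y)$ for all $z\in C$, since products of more than $k$ off-diagonal entries vanish. The contribution of $C$ is therefore

$$(Z_C-I)(x,p)\,\hat Z(p,y).$$

This is $0$ if $p=x$ and $\hat Z(x,y)$ otherwise. Exactly one copy has $p\ne x$ when $x\ne y$, and none does when $x=y$. The claim follows.

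Since $D^{k+1}=0$, we obtain $\hat Z=\sum_{j\le k}D^j$. Let $P$ be the $0/1$ matrix with $P_{xa}=1$ exactly when $\pi x=a$. By (P1), $DP=P\mu(\mathcal L)$. Hence $\hat ZP=P\sum_{j\le k}\mu(\mathcal L)^j$. ∎

The *blow-up* $B[n]$ replaces each node $z$ by $n_z\ge1$ twins, and each triple by all corresponding triples between twins. A weighting is *twin-invariant* if, for distinct nodes $x',y'$ of $B[n]$ replacing $x,y$, the entry $Z_{B[n]}(x',y')$ depends only on $B,x,y$. The next lemma isolates the contribution of one pair of nodes.

**Lemma A.3.** *Let the weighting be twin-invariant, and let $x\ne y$ be nodes of a block $B$. There is a rational combination $\mathcal V$ of the blocks $B[n]$, with $n\in\{1,\dots,k+2\}^{V(B)}$, such that:*

1. *$\mu(\mathcal V)$ is the part of (2) given by sequences alternating between $x$ and $y$.*
2. *If $x,y$ are nonadjacent, then $A_r(\mathcal V)=0$ for every $r$.*

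*Proof.* Group the sequences in (2) for $B[n]$ by their set of nodes, which has between $2$ and $k+1$ elements. By twin-invariance, a group's sum $M_s$ depends only on the numbers $s_z$ of twins of each $z$ in that set. Thus

$$\mu(B[n])=\sum_s M_s\prod_z\binom{n_z}{s_z},\qquad A_r(B[n])=\sum_{r(z,z')}n_zn_{z'}E_{\pi z,\pi z'}.$$

Both are polynomials in $n$ of degree at most $k+1$. At the point with $n_x=n_y=1$ and all other coordinates $0$, they take the required values. Lagrange interpolation expresses the value of any such polynomial at this point as one fixed rational combination of its values on the grid. ∎

### A.2 The Logical Expressiveness of Distance Pooling

Take $\mathcal A=\mathbb Q[\xi]/(\xi^{k+1})$ and $Z_B(x,y)=\xi^{d_B(x,y)}$, with $\xi^\infty=0$. This weighting is twin-invariant. By (P2), $\hat Z(x,y)=\xi^{d_X(x,y)}$. Lemma A.2 therefore counts the nodes in each fiber at each distance up to $k$.

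**Proof of Lemma 3.** Write $\mathbf G_i=(G_i,u_i,v_i)$ and $K_i=G_i-u_i$. Let $A^{(i)}$ be the $0/1$ adjacency matrix of $K_i$.

*Step 1: canceling the distances.* For a walk $W$ in $K_i$ of length $j$ with $2\le j\le k$, let $P_W$ be a path on $j+1$ distinct nodes that spells the same word and maps onto $W$. Let $\mathcal P_i$ list the blocks $P_W[n]$ for all such $W$ and all $n\in\{1,\dots,k+2\}^{j+1}$.

Suppose that $W$ runs from $a$ to $b$. Applied to the ends of $P_W$, Lemma A.3 gives a combination $\mathcal V_W$ of members of $\mathcal P_i$ with

$$\mu(\mathcal V_W)=\xi^j(E_{ab}+E_{ba})+O(\xi^{2j}),\qquad A_r(\mathcal V_W)=0.$$

By (2), every $\mu(B)$ is symmetric. Its coefficient of $\xi^j$ at $(a,b)$ vanishes unless $K_i$ has a walk of length $j$ from $a$ to $b$. Moreover, $\mu(K_i)=\xi A^{(i)}+O(\xi^2)$. We can therefore cancel the coefficients of $\xi^2,\dots,\xi^k$ in turn by adding multiples of the $\mathcal V_W$. This gives a rational combination $\mathcal C_i$ of members of $\mathcal P_i$ with

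$$\mu(K_i+\mathcal C_i)=\xi A^{(i)},\qquad A_r(\mathcal C_i)=0.$$

Choose positive integers $m,m'$, common to both values of $i$, such that $m\mathcal C_i+m'\mathcal P_i$ has nonnegative integer coefficients. Then $\mathcal L_i=mK_i+m\mathcal C_i+m'\mathcal P_i$ is a list, and

$$\mu(\mathcal L_i)=m\xi A^{(i)}+m'\mu(\mathcal P_i),\qquad A_r(\mathcal L_i)=mA_r(K_i)+m'A_r(\mathcal P_i).\tag{3}$$

Take amalgams $X_i$ with a common $N$. Put $G_i'=X_i^+$, with any node over $v_i$ as its tail.

Every node of $X_i$ lies in a copy of $K_i$, which together with the head forms a copy of $G_i$. Hence $G_i'$ is connected, $\pi$ preserves distances from the head, and $\mathbf G_i'$ is a padding. If $G_i$ is simple, all blocks are simple, and so is $G_i'$.

*Step 2: counts away from the head.* Let $c_t$ be the coloring of $V(G_1)\sqcup V(G_2)$ computed by $t$ layers of a 1-hop network with injective updates. It determines the representations of every 1-hop network with $t$ layers.

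Regard each pair of matrices for $i=1,2$ as one block-diagonal matrix. Say that it has *depth at most $s$* if, for every $t$, it maps vectors that are functions of $c_t$ to vectors that are functions of $c_{t+s}$. Linear combinations preserve this bound, and the bounds add under multiplication. The matrices $A^{(i)}$ and $A_r(K_i)$ have depth at most $1$, since colors identify the head.

Apart from its map to $K_i$, the block $P_W[n]$ depends only on $n$ and the word of $W$. Thus $\mu(\mathcal P_i)$ and $A_r(\mathcal P_i)$ are linear combinations, with coefficients independent of $i$, of the matrices

$$M_{w,p,q}(a,b)=\#\{\text{walks in $K_i$ spelling $w$, with $p$-th node $a$ and $q$-th node $b$}\},$$

where $|w|\le k$. To compute $M_{w,p,q}f$, start with the all-ones vector at each end of $w$. Apply the matrices $A_r(K_i)$ inward to position $p$, multiplying entrywise by $f$ once, at position $q$. Then multiply the two results entrywise. Each side takes at most $k$ steps, so $M_{w,p,q}$ has depth at most $k$.

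By (3), $A_r(\mathcal L_i)$ has depth at most $k$, and $\sum_{j\le k}\mu(\mathcal L_i)^j$ has depth at most $k^2$. Apply these matrices to the indicator of a $c_t$-class $\beta$ of non-head nodes. It follows that $c_{t+k^2}(\pi x)$ determines how many nodes over $\beta$ are $r$-successors of $x$, and how many lie at each distance $j\le k$ from $x$ in $X_i$.

*Step 3: restoring the head.* Let $\rho$ denote distance from the head. For $x,y\in V(X_i)$,

$$d_{G_i'}(x,y)=\min\{d_{X_i}(x,y),\ \rho(\pi x)+\rho(\pi y)\}.$$

Let $t\ge k$, so that $c_t$ determines $\min(\rho,k+1)$. Fix a node $x$ of $G_i'$, a class $\beta$ as above, and $j\le k$. We count the nodes over $\beta$ within distance $j$ of $x$.

If $\rho(\pi x)+\rho(\beta)>j$, the count is given by Step 2, or is zero when $x$ is the head.

Otherwise, the count is $Nn_\beta$, where $n_\beta$ is the size of $\beta$ in $G_i$. In this case $c_{t+k}(\pi x)$ determines $c_{t+\rho(\beta)}(u_i)$. That color determines the number of walks of length $\rho(\beta)$ from $u_i$ into $\beta$. Each node of $\beta$ ends the same positive number of these walks, and this number is determined by the color $\beta$. Dividing gives $n_\beta$.

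It remains to account for the head itself. The color $c_{t+k}(\pi x)$ determines the triples between $x$ and the head. When $\rho(\pi x)\le k$, it also determines this distance and $c_t(u_i)$. Finally, the head's numbers of $r$-successors in each class are $N$ times those in $G_i$.

Thus $c_{t+k^2}(\pi x)$ determines both multisets in (1), with $c_t\circ\pi$ in place of $\mathbf h$, in the same way for $i=1,2$. By induction on $L$, the representation $\mathbf h_x^{(L)}$ of any $k$-hop network is a function of $c_{k+k^2L}(\pi x)$. Applying this to the two tails proves the lemma. ∎

**Proof of Theorem 4.** For (1), suppose that two instances have the same tail color $c_{k^2L+k}$. The given network agrees on their paddings, so

$$Q(\mathbf G_1)=Q(\mathbf G_1')=Q(\mathbf G_2')=Q(\mathbf G_2).$$

Hence $Q$ is a function of this color, which a 1-hop network with $k^2L+k$ layers computes.

For (2), suppose that all 1-hop networks agree on $\mathbf G_1,\mathbf G_2$. Choose $k\ge2$ at least twice the largest distance from the head in either instance. The paddings from Lemma 3 have diameter at most $k$, so on them every $\infty$-hop network acts as a $k$-hop network. All these networks agree on the paddings. Since they separate $Q$, the same chain of equalities holds.

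On simple instances, the relational messages determine the multiset of neighbors, so a C-GNN computes $c_t$. The paddings are also simple, which gives the last statement. ∎

**Proof of Theorem 5.** The implication (3) ⇒ (1) is immediate, and (2) ⇒ (3) is part of the proof of Lemma 8 below.

Assume (1). By Theorem 4, 1-hop networks separate $Q$. Let $\mathbf G=(G,u,v)$ be a rule of $Q$, and put $K=G-u$. Take an $N$-fold cover $X$ of $K$ whose girth exceeds the number of nodes of every rule in $Q$. Let $X_0$ consist of $N$ disjoint copies of $K$.

Both $X^+$ and $X_0^+$ are simple, and they are connected because walks to $u$ lift. Across both graphs, the number of $r$-successors of a node in each fiber depends only on its own fiber. Hence all 1-hop networks agree on tails over $v$. Since $X_0^+$ satisfies $Q$ at such a tail, so does $X^+$.

By the choice of girth, the image of a match in $X^+$ is a forest rule $\mathbf F$. It implies $Q$. It also maps to $\mathbf G$, so the rule $\mathbf G$ implies it. Taking one such $\mathbf F$ for each rule of $Q$ proves (2). ∎

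**Proof of Corollary 6.** Otherwise, Theorem 5 makes $U$ equivalent to a set of forest rules. One of them, $\mathbf F$, holds in the instance $U$, and $U$ holds in the instance $\mathbf F$. The composite $U\to\mathbf F\to U$ is the identity, because each relation occurs once in $U$. Thus $U$ embeds in $\mathbf F$. This is impossible, since the cycle $z_1z_2vz_3$ avoids the head. ∎

### A.3 The Logical Expressiveness of RP-GNN

Throughout this section, $\Lambda_H$ denotes $\Lambda_k$ computed in the graph $H$. Concatenation of sets of words discards words longer than $k$.

**Proof of Lemma 8.** Root each tree of poles at $v$ if it contains $v$, and otherwise at a pole adjacent to $u$. Working from the leaves upward, compute for each pole $p$ a bit at every node $a$. This bit is $1$ when all of the following hold:

- The triples required between $p$ and the head are present at $a$.
- The words of the closed paths at $p$ lie in $\Lambda_k(a,a)$. This is the only index at $a$ that contains the empty word.
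- For each child $p'$, some node $b$ carries the bit of $p'$, and $\Lambda_k(a,b)$ contains all words of the bundle from $p$ to $p'$.

Each test uses only maxima of bits and Boolean operations. The head checks that each root other than $v$ has its bit at some neighbor. It broadcasts the result for as many rounds as the rule has nodes. The rule holds exactly when the tail receives a positive result and carries its own root bit. Finitely many rules can be evaluated in parallel.

For a forest rule, each bundle is one triple and there are no closed paths, so this network is a C-GNN. ∎

**Proof of Lemma 9.** Let $Q$ be the rule set, let $\mathbf G=(G,u,v)$ be one of its rules, and put $K=G-u$. As in Theorem 5, it suffices to find a $k$-parallel rule that maps to $\mathbf G$ and implies $Q$.

*Step 1: bundles.* For $a,b\in V(K)$ with $\Lambda_K(a,b)\ne\emptyset$, let $\Theta_{ab}$ consist of the poles $a,b$ and one path from $a$ to $b$ for each nonempty word in $\Lambda_K(a,b)$. All interior nodes are fresh, and $a=b$ is allowed.

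Let $K^*$ be the union of these bundles. It contains $K$, through the words of length one. It also maps onto $K$ while fixing $K$, so $\Lambda_{K^*}=\Lambda_K$ on $V(K)$. Put $G^*=G\cup K^*$. From now on, blocks lie over $K^*=G^*-u$.

Let $T$ be the possibly infinite amalgam of the list of all bundles, formed using the universal cover of each component of $\Gamma$. Its bundles meet only at poles and are arranged in a forest. Call a block *admissible* if it has a homomorphism to $T$ that commutes with $\pi$. Deck transformations are transitive on each fiber. Hence any one node of an admissible block can be sent to any prescribed node of $T$ in the same fiber.

*Step 2: the weighting.* Let $\mathcal A$ have as its basis an identity element and all nonempty sets of nonempty words of length at most $k$. Multiplication is concatenation, with $\emptyset=0$. These sets span an ideal $J$ with $J^{k+1}=0$.

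Put $e_c=\Lambda_{K^*}(c,c)$. For $x\ne y$, let $Z_B(x,y)$ consist of the words of length at most $k$ obtained from a walk from $x$ to $y$ in $B$ by inserting a word of $e_{\pi z}$ at each visited node $z$. This weighting is twin-invariant, and $Z_K(a,b)=\Lambda_K(a,b)$ for $a\ne b$.

Let $X$ be an amalgam of a list containing all bundles. We claim that

$$\Lambda_X(x,x)=e_{\pi x},\qquad\Lambda_X(x,y)=\hat Z(x,y)\quad(x\ne y).\tag{4}$$

Projection gives $\Lambda_X(x,x)\subseteq e_c$, where $c=\pi x$. If $c\in V(K)$, the copy of $\Theta_{cc}$ at $x$ gives the converse.

Suppose instead that $c$ is interior to $\Theta_{ab}$. A closed walk at $c$ that meets no pole lifts to the copy of $\Theta_{ab}$ containing $x$. Cut any other closed walk of length at most $k$ at its first and last visits to $V(K)$, which occur at poles $p,p'\in\{a,b\}$. The outer parts lift to that copy. The middle word belongs to $\Lambda_K(p,p')$. It is realized in the same copy if $p\ne p'$, and in the attached copy of $\Theta_{pp}$ otherwise.

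This proves the first equality in (4). The second follows from the first and (P2).

*Step 3: replacing $K$ by admissible blocks.* Consider a sequence $s=(a_0,\dots,a_\ell)$ in $V(K)$, with $\ell\ge1$, in which consecutive nodes are distinct and within distance $k$ in $K$. Let $\bar s$ be its reversal, and put

$$w(s)=\Lambda_K(a_0,a_1)\cdots\Lambda_K(a_{\ell-1},a_\ell)\,E_{a_0a_\ell}.$$

Let $\mathcal S_j$ be the rational span of the matrices $w(s)+w(\bar s)$ with $\ell\ge j$. Then $\mathcal S_{k+1}=0$, and $\mu(K)\in\mathcal S_1$ by (2).

Join fresh copies of $\Theta_{a_0a_1},\dots,\Theta_{a_{\ell-1}a_\ell}$ end to end. This chain is admissible by (P1), and so are its blow-ups. A walk between its ends passes the joints in order. Each segment, with its insertions, projects to a walk between the corresponding poles in $K^*$. Conversely, each bundle realizes all words between its poles. The entries of $Z$ between the two ends are therefore the products in $w(s)$ and $w(\bar s)$.

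Applied to these ends, Lemma A.3 gives a combination of admissible blocks with $\mu$-value

$$\big(w(s)+w(\bar s)\big)-\big(w(s\bar s)+w(\bar ss)\big)+\big(w(s\bar ss)+w(\bar ss\bar s)\big)-\cdots,$$

where sequences are joined at their common endpoint. Reversal preserves each bracket, so all brackets after the first lie in $\mathcal S_{\ell+1}$.

By downward induction on $j$, every element of $\mathcal S_j$ is the $\mu$-value of a rational combination of admissible blocks. Apply this to $\mu(K)$, clear denominators, and move negative terms to the other side. We obtain $m\ge1$ and lists $\mathcal C,\mathcal C'$ of admissible blocks with

$$\mu(mK+\mathcal C)=\mu(\mathcal C').$$

Add all bundles to both lists. Take amalgams $X$ of $mK+\mathcal C$ and $Y$ of $\mathcal C'$ with a common $N$. Choose their covers to have girth more than twice the number of atoms in every rule of $Q$.

*Step 4: indistinguishability.* By Lemma A.2 and (4), the number of nodes $y$ in a given fiber with a given nonempty value of $\Lambda(x,y)$ depends only on $\pi x$. It is the same in $X$ and $Y$. Since all fibers have size $N$, this also holds for the empty value.

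Every triple of $G^*$ at $\pi x$ lifts to a triple at $x$, in both $X^+$ and $Y^+$. Hence both graphs are connected, and their sets of words to and from the head equal those of $G^*$. For $x,y\ne u$,

$$\Lambda_{X^+}(x,y)=\Lambda_X(x,y)\ \cup\ \Lambda_{G^*}(\pi x,u)\,\Lambda_{G^*}(u,\pi y),$$

and likewise for $Y$. Across both graphs, the multiset of pairs $(\Lambda_k(x,y),\pi y)$ therefore depends only on $\pi x$. The relational messages can be read from its words of length one.

By induction on layers, all $k$-hop RP-GNNs agree on tails over $v$. At such a tail, $X^+$ contains a copy of $\mathbf G$ and so satisfies $Q$. Thus $Y^+$ satisfies $Q$ as well.

*Step 5: extracting the rule.* Take a match in $Y^+$. By the choice of girth, the copies containing its triples are arranged in a forest. All are admissible, so we can map them into $T$ one at a time, agreeing at shared nodes. Map any remaining non-head nodes of the match to their own fibers in $T$. Since $\pi$ is preserved, this gives a match in $T^+$.

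Keep the nodes of this match, the bundles containing its triples, and all triples between the head and the retained poles. The result is finite and connected, and its tail is a pole. It is therefore a $k$-parallel rule. It implies $Q$, and it maps to $\mathbf G$ through $G^*$. ∎

**Proof of Theorem 10.** Learning implies separation. Lemmas 9 and 8 give the other two implications. ∎

**Proof of Corollary 11.** The rule $U_k$ is $k$-parallel, so Lemma 8 applies.

Both $U_k$ and the extended rule $U$ have only the identity endomorphism. If $j$-hop RP-GNNs separate either one, then Lemma 9 and the argument of Corollary 6 embed it in a $j$-parallel rule. There, a cycle avoiding the head lies within one bundle or one closed path. Such a cycle has length at most $2j$ and contains at most two poles.

The cycle of $U_k$ has length $2k$, which forces $j\ge k$. In the extended rule, the cycle contains the tail $v$ and the two neighbors $z_1,z_2$ of the head. All three must map to poles, which is impossible for every $j$. ∎
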